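# Stability of Noisy Stochastic Gradient Descent without Convexity, Mixing or Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that noisy gradient training on a bounded non-convex loss remains algorithmically stable over arbitrarily long horizons. For Langevin dynamics with $m$ examples, inverse temperature $\kappa$ and expected risk $R_1$ at initialization, the on-average stability at every time is $O\big(\frac{\kappa}{m}\sqrt{1+\kappa R_1}\big)$. The bound does not involve the dimension, the curvature or the Lipschitz constant. Earlier time-uniform bounds of order $1/m$ for this problem are exponential in $\kappa$. We show that the worst-case uniform stability is exactly of order $\min\{1,\kappa^{3/2}/m\}$. The upper bound also holds for minibatch noisy SGD with a binomially distributed number of updates, up to a term that does not grow with the horizon $T$ when the step size is $O(1/\sqrt T)$. As an application, Langevin dynamics, noisy SGD and the Metropolis algorithm are differentially private on bounded non-convex losses whether or not they have mixed.

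## 1 Introduction

Non-convex models are trained by long runs of stochastic gradient descent (SGD), in which every example is visited many times. Algorithmic stability tries to explain why such runs generalize, by showing that no single example has much influence on the result. Hardt, Recht and Singer (2016) did this for SGD with step sizes $c/t$. Kuzborskij and Lampert (2018) made the analysis data-dependent, and showed that a single pass is more stable when it starts at a point of low risk and low curvature. Both non-convex bounds grow polynomially with the number of steps.

Adding Gaussian noise to the updates improves matters, but the known stability arguments still face a dilemma. One can add up the information leaked at each step, and then the bound diverges with the training time. One can instead argue that the dynamics forgets its past, and then the bound inherits a mixing time that is in general exponential. The same dilemma arises in differential privacy when only the final model is released.

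**The main result of this paper** is that neither early stopping nor mixing is needed. The influence of one example is controlled by the entropy that the process dissipates. For Langevin dynamics, the total dissipation over all time is at most the inverse temperature times the initial training loss. The risk at initialization therefore controls stability, as Kuzborskij and Lampert proposed, while curvature and training time drop out. The worst-case form of the bound is optimal.

Section 3 recalls the notions of stability. Section 4 states a general bound for Markov chains. Section 5 applies it to noisy SGD and Langevin dynamics, and treats tightness and privacy. Section 6 concludes, and all proofs are in the appendix.

## 2 Related Work

The link between stability and generalization was developed by Bousquet and Elisseeff (2002). Recent stability analyses of SGD without injected noise treat homogeneous networks (Ma et al., 2026) and preconditioning (Vary et al., 2026).

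For noisy SGD, also called stochastic gradient Langevin dynamics, Mou et al. (2018) proved uniform stability $O(L\sqrt{\kappa\alpha T}/m)$ for $L$-Lipschitz losses and step size $\alpha$. Bounds that remain finite over long horizons were obtained by Raginsky et al. (2017), Li et al. (2020), Farghly and Rebeschini (2021), Futami and Fujisawa (2023) and Zhu et al. (2023). They rely on contraction or functional inequalities, whose constants are in general exponential in $\kappa$ or in the dimension. For the diffusion studied here, Li et al. obtain $e^{O(\kappa)}L\sqrt{\kappa/\lambda}/m$, where $\lambda$ is the weight decay.

The closest result is that of Harel et al. (2025). They use the monotonicity of relative entropy to bound the generalization error of the same diffusion by about $\sqrt{\kappa R_1/m}$ at all times. Their argument is PAC-Bayesian and gives neither stability nor privacy. When $\kappa R_1\ge1$, our bound in expectation is theirs multiplied by $\kappa/\sqrt m$. Ours is thus smaller for $\kappa\ll\sqrt m$, and theirs is smaller for $\kappa\gg\sqrt m$. Randomizing the number of steps, as we do in discrete time, was used in a generalization analysis by Dupuis et al. (2025).

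The privacy loss of the last iterate is known to stay bounded for convex problems (Chourasia et al., 2021; Altschuler and Talwar, 2022). For unrestricted non-convex losses, hiding the iterates need not help (Annamalai, 2024). Positive non-convex results depend on the diameter of the domain, the strength of a convex regularizer, or convergence of the chain (Chien and Li, 2025; Bertazzi et al., 2025).

Our proof borrows ideas from statistical physics. That dissipation limits precision is the thermodynamic uncertainty relation (Barato and Seifert, 2015; Dechant and Sasa, 2020). Owen et al. (2020) split perturbations of a Markov chain into edge and vertex parts. Ptaszyński et al. (2024) bounded the steady-state response of currents to symmetric edge perturbations by the dissipation. We must also control the vertex part away from stationarity, with no dependence on elapsed time, and we must treat rare events. Our use of both directions of time is in the spirit of Lyons and Zheng (1988).

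## 3 Stability of Randomized Algorithms

### 3.1 Definitions

Throughout, the loss $f(w,z)$ takes values in $[0,1]$. For a distribution $\mathcal D$ and a training set $S=(z_1,\dots,z_m)$, write
$$R(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad \widehat R_S(w)=\frac1m\sum_{i=1}^m f(w,z_i).$$
Two training sets are *neighbors* if they differ in one example. The output of an algorithm $A$ on $S$ is $A_S$.

The Euclidean norm is $|\cdot|$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letters $C,c$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$.

### 3.2 Stability, Generalization and Privacy

An algorithm is *$\epsilon$-uniformly stable* if $\mathbb E_A[f(A_S,z)-f(A_{S'},z)]\le\epsilon$ for all neighbors $S,S'$ and all $z$.

It is *$\epsilon$-on-average stable* if, for each $i$, this holds in expectation over $S\sim\mathcal D^m$ and $z\sim\mathcal D$, where $S'$ has $z$ in place of $z_i$. On-average stability implies $\mathbb E[R(A_S)-\widehat R_S(A_S)]\le\epsilon$ (Kuzborskij and Lampert, 2018, Theorem 2).

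It is *$(\varepsilon,\delta)$-differentially private* if $\mathbb P(A_S\in E)\le e^{\varepsilon}\mathbb P(A_{S'}\in E)+\delta$ for all neighbors and all events $E$.

## 4 Data-dependent Stability Bounds for Markov Chains

One inequality will give all three guarantees.

**Definition 1.** Let $q\ge1$. An algorithm is *$(q,\epsilon)$-stable at $S$* if, for every neighbor $S'$ and every measurable $\varphi$ with values in $[0,1]$,
$$\Big|\big(\mathbb E\varphi(A_S)\big)^{1/q}-\big(\mathbb E\varphi(A_{S'})\big)^{1/q}\Big|\le\epsilon .$$

**Proposition 1.**

1. *If $A$ is $(1,\epsilon(S))$-stable at each $S$, it is $\sup_S\epsilon(S)$-uniformly stable and $\mathbb E\epsilon(S)$-on-average stable.*
2. *If $A$ is $(2,\epsilon)$-stable at each $S$, then $\sqrt{\mathbb ER(A_S)}\le\sqrt{\mathbb E\widehat R_S(A_S)}+\epsilon$.*
3. *If $A$ is $(q,\epsilon)$-stable at each $S$ and $2e\epsilon\le1$, it is $(2eq\epsilon,e^{-q})$-differentially private.*

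The *lazy chain* of a Markov kernel $Q$ evolves as follows. From $X_t$, draw $Y_t\sim Q(X_t,\cdot)$. Then toss a fair coin to decide whether $X_{t+1}$ is $X_t$ or $Y_t$. Its kernel is $P=(I+Q)/2$.

We join two neighboring training sets by a path of kernels $Q_\theta$, $\theta\in[0,1]$, on a standard Borel space. We require $\theta\mapsto Q_\theta$ to be continuously differentiable in operator norm on bounded measurable functions. All the lazy chains start from the same law $\mu$. For each $\theta$ we assume the following, with $a,b,r,\pi$ allowed to depend on $\theta$.

**(A1)** There are a symmetric function $a(x,y)$ and a function $b(x)$, both bounded in absolute value by $\Delta>0$, and a remainder $r(x,y)$, such that for all bounded $\psi$,
$$\partial_\theta Q_\theta\psi(x)=\int\big(a(x,y)+b(x)+r(x,y)\big)\big(\psi(y)-\psi(x)\big)\,Q_\theta(x,dy).$$

**(A2)** There is a probability measure $\pi\gg\mu$ such that $\Pi(dx,dy)=\pi(dx)Q_\theta(x,dy)$ is equivalent to its transpose $\Pi^\top$.

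The antisymmetric function $\omega=\log(d\Pi/d\Pi^\top)$ measures the failure of reversibility. The measure $\pi$ need not be stationary.

**Theorem 1.** *Assume (A1) and (A2), and put*
$$W=\log^+\frac{d\mu}{d\pi}(X_0)+\sum_{t<T}\omega(X_t,Y_t)^2,\qquad U=\sum_{t<T}r(X_t,Y_t)^2 .$$
*For all $T\ge1$, $q\ge1$ and measurable $\varphi$ with values in $[0,1]$,*
$$\Big|\big(\mathbb E_{\theta=1}\varphi(X_T)\big)^{1/q}-\big(\mathbb E_{\theta=0}\varphi(X_T)\big)^{1/q}\Big|\lesssim\Delta+\sup_\theta\sqrt{\frac{\|\Delta^2W+U\|_q}{q}} .$$

For reversible chains with $r=0$, the right-hand side does not depend on $T$. No spectral gap is assumed.

The idea of the proof is to condition the chain on a final event of probability $p$. This biases its coins, and the squared biases sum to $O(\log(1/p))$. Read backwards in time, the chain has a second sequence of biased coins, whose squared biases sum to roughly the dissipated entropy. The response to $a$ is a weighted inner product of these two sequences. The term $b$ changes the local speed of the chain, and a summation by parts reduces it to the symmetric case.

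## 5 Main Results

Let $w\in\mathbb R^d$, and let each $f(\cdot,z)\in[0,1]$ be $L$-Lipschitz with a $\beta$-Lipschitz gradient. Fix an inverse temperature $\kappa\ge1$, a weight decay $\lambda>0$ and a step size $\alpha\le1/\lambda$. *Noisy SGD* performs the updates
$$w_{t+1}=(1-\alpha\lambda)w_t-\frac{\alpha}{k}\sum_{j\in J_t}\nabla f(w_t,z_j)+\sqrt{\frac{2\alpha}{\kappa}}\,\xi_t .$$
The $\xi_t$ are independent standard Gaussian vectors. The $J_t$ are independent uniform subsets of $[m]$ of any fixed size $k$.

The initialization $w_1$ is drawn from
$$\mu=\mathcal N\Big(0,\frac{I}{\kappa\lambda(1-\alpha\lambda/2)}\Big),$$
which is the stationary law when the loss is absent. The algorithm performs a $\mathrm{Binomial}(T,1/2)$ number of updates and releases only the last iterate. By translation, the initialization and the weight decay may be centered at any data-independent point, such as a pre-trained model.

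As $\alpha\to0$, the iterates converge to *Langevin dynamics*,
$$dw=-\big(\nabla\widehat R_S(w)+\lambda w\big)dt+\sqrt{2/\kappa}\,dB,$$
started from $w_1\sim\mathcal N(0,I/(\kappa\lambda))$. In both cases let $R_1=\mathbb ER(w_1)$.

### 5.1 Non-convex Losses

**Theorem 2.** *Let $D=\alpha\big(\kappa L^2+(\beta+\lambda)d\big)$, and let $q\ge1$ satisfy $q\kappa\alpha L^2\le1$. Noisy SGD is $(q,\epsilon)$-stable at every $S$, with*
$$\epsilon=\frac{C\kappa}{m}\left(1+\sqrt{\frac{\kappa\,\|\widehat R_S(w_1)\|_q}{q}}+D\sqrt{qT}\right).\tag{1}$$
*In particular, it is on-average stable with*
$$\epsilon(\mathcal D,\mu)\lesssim\frac\kappa m\Big(1+\sqrt{\kappa R_1}+D\sqrt T\Big).$$

The number of steps enters only through $\alpha^2T$, whereas the bound of Mou et al. depends on $\alpha T$. Take the usual non-convex step size $\alpha\propto1/\sqrt T$. The training time $\alpha T$ then tends to infinity and their bound grows as $T^{1/4}$, while (1) stays constant for any number of passes. Curvature and dimension appear only in the discretization term, which vanishes in continuous time.

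**Theorem 3.** *For every time $t\ge0$ and every $q\ge1$, Langevin dynamics satisfies (1) with $D=0$. Hence, at every time, it is $C\kappa^{3/2}/m$-uniformly stable, and*
$$\mathbb E\big[R(A_S)-\widehat R_S(A_S)\big]\lesssim\frac\kappa m\sqrt{1+\kappa R_1}.$$

Taking $q=2$ and using Proposition 1 gives an optimistic bound.

**Corollary 1.** *Let $\epsilon=C\kappa(\sqrt\kappa+D\sqrt T)/m$ for noisy SGD with $2\kappa\alpha L^2\le1$, and $\epsilon=C\kappa^{3/2}/m$ for Langevin dynamics. Then*
$$\mathbb E\big[R(A_S)-\widehat R_S(A_S)\big]\le2\epsilon\sqrt{\mathbb E\widehat R_S(A_S)}+\epsilon^2 .$$

#### 5.1.1 Tightness of Non-convex Bounds

The Gibbs distribution, which is the limit of Langevin dynamics as $t\to\infty$, is $O(\kappa/m)$-uniformly stable (McSherry and Talwar, 2007). The extra factor $\sqrt\kappa$ in Theorem 3 is nevertheless necessary.

**Theorem 4.** *There is a universal $\kappa_0$ such that, for $\kappa_0\le\kappa\le m$ and $\lambda>0$, there are a smooth Lipschitz loss $f:\mathbb R\times\{-1,1\}\to[0,1]$ and a time $t$ with the following properties.*

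1. *Langevin dynamics at time $t$ is not $\epsilon$-uniformly stable for any $\epsilon<c\min\{1,\kappa^{3/2}/m\}$.*
2. *If $m\ge\kappa^3$, then $\mathbb E[R(A_S)-\widehat R_S(A_S)]\ge c\kappa^{3/2}/m$ for some $\mathcal D$.*

Thus the worst-case uniform stability over all times vanishes exactly when $\kappa=o(m^{2/3})$. Moreover, the process can overfit more at an intermediate time than at equilibrium, by a factor of order $\sqrt\kappa$.

### 5.2 Application to Differential Privacy

Proposition 1 with $q=\log(1/\delta)$ turns these bounds into privacy guarantees.

**Corollary 2.** *Let $\delta\le1/e$ and $q=\log(1/\delta)$. Noisy SGD with $q\kappa\alpha L^2\le1$ is $(\varepsilon,\delta)$-differentially private with*
$$\varepsilon=\frac{C\kappa}{m}\Big(\sqrt{\kappa q}+q+q^{3/2}D\sqrt T\Big),$$
*provided this value is at most $1$. Langevin dynamics has the same guarantee with $D=0$ at every time.*

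The exponential mechanism is often implemented by a Markov chain whose convergence cannot be verified. Theorem 1 shows that privacy does not require convergence. Let $\mu$ be a prior on a standard Borel space, and let $K$ be a data-independent $\mu$-reversible kernel. The Metropolis chain starts from $w_1\sim\mu$, proposes $y\sim K(x,\cdot)$, and accepts with probability $\min\{1,e^{\kappa(\widehat R_S(x)-\widehat R_S(y))}\}$.

**Proposition 2.** *For any measurable loss in $[0,1]$, any $q\ge1$ and any number of steps, the lazy Metropolis chain satisfies (1) with $D=0$. It therefore has the privacy guarantee of Corollary 2 with $D=0$.*

## 6 Conclusions and Future Work

The stability of Langevin dynamics on bounded non-convex losses is controlled at all times by the temperature and the risk at initialization. We determined its worst-case order and extended the upper bound to noisy SGD and to Metropolis chains.

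The proof uses injected noise, a constant step size and, in discrete time, a binomial number of updates. It would be useful to handle general step-size schedules and a deterministic number of updates. We also do not know whether the term $D\sqrt T$ is necessary.

## A Proofs

**Proof of Proposition 1.** For part 1, take $\varphi=f(\cdot,z)$.

For part 2, let $S'$ have a fresh example $z$ at a uniformly random position. Then $\mathbb Ef(A_S,z)=\mathbb ER(A_S)$ and $\mathbb Ef(A_{S'},z)=\mathbb E\widehat R_S(A_S)$. Take $L^2$ norms in the inequality $\sqrt{\mathbb E_Af(A_S,z)}\le\sqrt{\mathbb E_Af(A_{S'},z)}+\epsilon$.

For part 3, let $p_0,p_1$ be the probabilities of an event under two neighbors. There is nothing to prove if $p_0\le e^{-q}$. Otherwise $p_0^{1/q}>1/e$, so $p_1^{1/q}\ge(1-e\epsilon)p_0^{1/q}\ge e^{-2e\epsilon}p_0^{1/q}$. ∎

### A.1 Preliminaries

Fix $Q,\pi,\omega$ as in (A2), and run the lazy chain for $n\ge1$ steps from any law $\nu\ll\pi$. Write $\omega_t=\omega(X_t,Y_t)$. By (A2) and induction, $X_t$ has a density $h_t$ with respect to $\pi$.

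Let $\psi\le1$ be positive and bounded away from zero. Define
$$\psi_t=P^{n-t}\psi,\qquad p=\mathbb E\psi(X_n),\qquad l=\log\frac1p,\qquad\widetilde{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[\,\cdot\;\psi(X_n)]}{p}.$$
We call $\widetilde{\mathbb E}$ the expectation *tilted* by $\psi(X_n)$. For a function $g(x,y)$, let
$$\Gamma(g)=\frac12\sum_{t<n}\mathbb E\Big[g(X_t,Y_t)\big(\psi_{t+1}(Y_t)-\psi_{t+1}(X_t)\big)\Big].$$
Since $(Q-I)/2=P-I$ commutes with $P$,
$$\Gamma(1)=n\,\nu(P^n-P^{n-1})\psi.\tag{2}$$

**Lemma 1.** *Suppose that $\log^+h_0(X_0)$ and all $\omega_t^2$ are integrable. Put*
$$H=\widetilde{\mathbb E}\Big[\log h_0(X_0)+\frac12\sum_{t<n}\omega_t^2\Big].$$

*(a) $\widetilde{\mathbb E}\log h_n(X_n)\le H+l/2$.*

*(b) For every $g$, $\;|\Gamma(g)|\le p\sqrt{2l}\,\big(\widetilde{\mathbb E}\sum_{t<n}g(X_t,Y_t)^2\big)^{1/2}$.*

*(c) If $g$ is symmetric and $|g|\le1$, then $|\Gamma(g)|\le p\sqrt{2l}\sqrt{4H+6l}$.*

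**Proof.** Let $M_t$ be the law of $(X_t,Y_t)$, and let $\overline M_t=(M_t+M_t^\top)/2$. Both marginals of $\overline M_t$ equal the law of $X_{t+1}$. Define antisymmetric functions $\tau_t,\rho_t$ with values in $[-1,1]$, and a symmetric probability measure $N_t$, by
$$dM_t=(1+\tau_t)\,d\overline M_t,\qquad\rho_t(x,y)=\frac{\psi_{t+1}(y)-\psi_{t+1}(x)}{\psi_{t+1}(y)+\psi_{t+1}(x)},\qquad dN_t=\frac{\psi_{t+1}(x)+\psi_{t+1}(y)}{2p}\,d\overline M_t .$$
The tilted law of $(X_t,Y_t)$ is $(1+\tau_t)N_t$. In particular, the tilted expectation of a symmetric function is its integral against $N_t$. Also,
$$\Gamma(g)=p\sum_{t<n}\int g\rho_t(1+\tau_t)\,dN_t.\tag{3}$$
We will use the function
$$\mathrm{kl}(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]\ge u^2/2 .$$

**1) Forward biases.** The relative entropy of the tilted path law with respect to the original one is $\widetilde{\mathbb E}\log(\psi(X_n)/p)\le l$. Under the tilted law, given the past and $Y_t$, coin $t$ selects $Y_t$ with probability $(1+\rho_t)/2$. In the chain rule for relative entropy this coin contributes $\widetilde{\mathbb E}\,\mathrm{kl}(\rho_t)$, and all other terms are non-negative. Hence
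$$\sum_{t<n}\int\rho_t^2\,dN_t\le2l.\tag{4}$$
Part (b) follows from (3), (4) and Cauchy–Schwarz.

**2) Backward biases.** Let $F_t=\widetilde{\mathbb E}\log h_t(X_t)$. The negative part of the integrand is integrable, because $\widetilde{\mathbb E}[1/h_t(X_t)]\le1/p$. By Jensen's inequality, the same bound gives $F_t\ge-l$.

Suppose that $F_t$ is finite, which is true for $t=0$. We drop the index $t$ from $M,\overline M,N,\tau,\rho$. Since $\overline M$ is symmetric, so is the function
$$G=\log\frac{d\overline M}{d\Pi}+\frac\omega2 .$$
As $dM/d\Pi(x,y)=h_t(x)$, we have $\log h_t(x)=\log(1+\tau)+G-\omega/2$ almost everywhere under $M$. Thus $G$ is integrable against $(1+\tau)N$, and by symmetry against $N$. Integrating the identity against $(1+\tau)N$ gives
$$F_t=\int\Big(\mathrm{kl}(\tau)+G-\frac{\tau\omega}2\Big)dN.\tag{5}$$

Next, $h_{t+1}(x)=\int\frac{d\overline M}{d\Pi}(x,y)\,Q(x,dy)$. Apply Jensen's inequality to $u\log u$, multiply by $\psi_{t+1}(x)/p$, and integrate against $\pi$. Since $\psi_{t+1}(x)\,d\overline M/p=(1-\rho)\,dN$, we get
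$$F_{t+1}\le\int\Big(G-\frac\omega2\Big)(1-\rho)\,dN=\int\Big(G+\frac{\rho\omega}2\Big)dN.\tag{6}$$
So $F_{t+1}$ is finite. Subtracting (6) from (5),
$$F_t-F_{t+1}\ge\frac12\int(\tau^2-\tau\omega-\rho\omega)\,dN\ge\int\Big(\frac{\tau^2}4-\frac{\omega^2}2-\frac{\rho^2}4\Big)dN .$$
Summing over $t$ and using (4),
$$F_n+\frac14\sum_{t<n}\int\tau_t^2\,dN_t\le H+\frac l2 .$$
This proves (a). Since $F_n\ge-l$, it also gives
$$\sum_{t<n}\int\tau_t^2\,dN_t\le4H+6l.\tag{7}$$

**3) Cancellation.** If $g$ is symmetric, then $g\rho_t$ is antisymmetric and integrates to zero against $N_t$. So (3) becomes
$$\Gamma(g)=p\sum_{t<n}\int g\,\rho_t\tau_t\,dN_t .$$
Part (c) follows from (4), (7) and Cauchy–Schwarz. ∎

### A.2 Markov Chains

**Proof of Theorem 1.** We may assume that the right-hand side is finite. By a limiting argument, we may also assume that $\varphi$ is bounded away from zero.

Fix $\theta$. Let $\mu_s$ be the law of $X_s$, and put
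$$\varphi_s=P^{T-s}\varphi,\qquad p=\mathbb E\varphi(X_T),\qquad\ell=\log(e/p).$$
Let $\mathbb E^\varphi$ be the expectation tilted by $\varphi(X_T)$, and let
$$\Lambda=p\sqrt{\ell\,(\ell+\mathbb E^\varphi W)} .$$
By the product rule and (A1), $\partial_\theta p=\Gamma(a+b+r)$, where $\Gamma$ is taken with $(\nu,n,\psi)=(\mu,T,\varphi)$.

**1) Decomposition.** Write $a+b=4\Delta(\tilde a+\chi)$, where
$$\tilde a=\frac{a/\Delta-3}4,\qquad\chi=\frac{b/\Delta+3}4 .$$
The function $\tilde a$ is symmetric with $|\tilde a|\le1$. The function $\chi$ depends only on $x$ and takes values in $[1/2,1]$. Lemma 1 gives
$$|\Gamma(\tilde a)|\lesssim\Lambda,\qquad|\Gamma(r)|\lesssim p\sqrt{\ell\,\mathbb E^\varphi U}.\tag{8}$$
It remains to bound
$$\Gamma(\chi)=\sum_{s<T}\mu_s\big(\chi(\varphi_s-\varphi_{s+1})\big).$$
We split this sum at $s_0=\lceil T/2\rceil$.

Let $p_s=\mu_s(\chi\varphi_s)$, so that $p_s\in[p/2,p]$. Let $\mathbb E^s$ be the expectation tilted by $\chi(X_s)\varphi(X_T)$. On non-negative variables, $\mathbb E^s\le2\mathbb E^\varphi$.

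**2) Early terms.** For $s<s_0$, apply Lemma 1 with
$$\nu=\frac{\chi\mu_s}{\mu_s(\chi)},\qquad n=T-s,\qquad\psi=\varphi .$$
The normalizing constant is $p_s/\mu_s(\chi)\ge p/2$. The tilted law is the law under $\mathbb E^s$ of the path from time $s$ on. The density of $\nu$ is at most $2h_s$, where $h_s=d\mu_s/d\pi$.

Lemma 1(a), applied to the first $s$ steps with terminal function $\chi\varphi_s$, gives
$$\mathbb E^s\log h_s(X_s)\le\mathbb E^s\Big[\log h_0(X_0)+\frac12\sum_{t<s}\omega_t^2\Big]+\frac12\log\frac2p .$$
This inequality is trivial for $s=0$. The quantity $H$ of the restarted chain is therefore at most $C(\ell+\mathbb E^\varphi W)$. Now (2) and Lemma 1(c), multiplied by $\mu_s(\chi)$, yield
$$\big|\mu_s\big(\chi(\varphi_s-\varphi_{s+1})\big)\big|\lesssim\frac{\Lambda}{T-s}.$$
Since $\sum_{s<s_0}1/(T-s)\le1$, the early terms contribute $O(\Lambda)$.

**3) Late terms.** Summation by parts gives
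$$\sum_{s=s_0}^{T-1}\mu_s\big(\chi(\varphi_s-\varphi_{s+1})\big)=p_{s_0}-p_T+\sum_{s=s_0}^{T-1}(\mu_{s+1}-\mu_s)(\chi\varphi_{s+1}).$$
Here $|p_{s_0}-p_T|\le p\le\Lambda$.

For each summand on the right, apply Lemma 1 with $(\nu,n,\psi)=(\mu,s+1,\chi\varphi_{s+1})$. The normalizing constant is $p_{s+1}$, and $H\le\mathbb E^{s+1}W\le2\mathbb E^\varphi W$. By (2) and Lemma 1(c),
$$\big|(\mu_{s+1}-\mu_s)(\chi\varphi_{s+1})\big|\lesssim\frac\Lambda{s+1}.$$
Since $\sum_{s=s_0}^{T-1}1/(s+1)\le1$, we conclude that $|\Gamma(\chi)|\lesssim\Lambda$.

**4) Integration over $\theta$.** Let $\Xi=\Delta^2W+U$. Together with (8), we have shown that
$$|\partial_\theta p|\lesssim p\Big(\Delta\ell+\sqrt{\ell\,\mathbb E^\varphi\Xi}\Big).$$
Hölder's inequality and $\varphi\le1$ give $\mathbb E^\varphi\Xi\le p^{-1/q}\|\Xi\|_q$. Also,
$$\ell\le1+q(p^{-1/q}-1)\le qp^{-1/q}.$$
Hence
$$|\partial_\theta p^{1/q}|=\frac{p^{1/q-1}}{q}\,|\partial_\theta p|\lesssim\Delta+\sqrt{\|\Xi\|_q/q}.$$
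Integrating over $\theta\in[0,1]$ finishes the proof. ∎

### A.3 Non-convex Losses

**Proof of Theorem 2.** We may assume $\kappa\le m$, since otherwise (1) is trivial. Let $S'$ replace $z_i$ by $z_i'$, and let $V=f(\cdot,z_i')-f(\cdot,z_i)$.

For $\theta\in[0,1]$, use $f(\cdot,z_i)+\theta V$ as the $i$-th loss. It still takes values in $[0,1]$ and has the constants $L$ and $\beta$. Write $\widehat R$ for the resulting empirical risk, $g_J$ for the average gradient on a batch $J$, and $Q_\theta$ for the kernel of one update. Noisy SGD is the lazy chain of this kernel after $T$ steps.

The kernel is a mixture of Gaussians whose means are affine in $\theta$ with uniformly bounded slopes. It is therefore continuously differentiable in operator norm.

Take $\pi\propto e^{-\kappa\widehat R}\mu$. Then
$$\log^+\frac{d\mu}{d\pi}\le\kappa\widehat R\le\kappa\widehat R_S+1.\tag{9}$$

Let $K(x,y)$ be the transition density of the update without its gradient term. It is reversible with respect to $\mu$. Put
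$$v=y-(1-\alpha\lambda)x,\qquad\zeta_J=\frac\kappa2\langle v,g_J(x)\rangle,\qquad e_J=\frac{\kappa\alpha}4|g_J(x)|^2,\qquad u^2=\kappa\alpha L^2 .$$
With $\mathbb E_J$ denoting the average over batches at fixed $(x,y)$,
$$Q_\theta(x,y)=K(x,y)\,\mathbb E_Je^{-\zeta_J-e_J}.\tag{10}$$
This density is positive, so (A2) holds. Error terms will be bounded by
$$Z=u^2+\kappa\alpha\lambda L(|x|+|y|)+\kappa\beta\big(|v|^2+|y-x|^2\big).$$

**1) Moments.** Evaluate all quantities at $(x,y)=(X_t,Y_t)$. Let $j\ge1$ be at most a universal multiple of $q$.

The recursion without gradients, run with the same noise and coins, preserves $\mu$. It stays within distance $L/\lambda$ of the actual recursion, because $(1-\alpha\lambda)L/\lambda+\alpha L=L/\lambda$. So $|x|$ and $|y|$ have $L^j$ norms of order at most
$$L/\lambda+\sqrt{qd/(\kappa\lambda)}.$$

Further, $v=-\alpha g_{J_t}(x)+\sqrt{2\alpha/\kappa}\,\xi_t$ and $y-x=v-\alpha\lambda x$. So $|v|$ and $|y-x|$ have $L^j$ norms of order at most
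$$\alpha L+\sqrt{q\alpha d/\kappa}.$$
Using $u\le1$ and $\alpha L\sqrt{q\kappa\lambda d}\le u^2+q\alpha\lambda d$, we obtain $\|Z\|_j\lesssim qD$.

Fix a batch $J$ and condition on $x$ and $J_t$. Then $\zeta_J$ is Gaussian, and both the absolute value of its mean and its variance are at most $u^2/2$. Since $qu^2\le1$,
$$\|\zeta_J\|_j\lesssim u\sqrt q,\qquad\|e^{|\zeta_J|}\|_j\lesssim1.\tag{11}$$
The same bounds hold for $\bar\zeta=\mathbb E_J\zeta_J=\frac\kappa2\langle v,\nabla\widehat R(x)\rangle$.

**2) Approximate reversibility.** Let $\zeta_J',e_J'$ be $\zeta_J,e_J$ with $x$ and $y$ exchanged. By (10),
$$\omega=\kappa\big(\widehat R(y)-\widehat R(x)\big)+\log\mathbb E_Je^{-\zeta_J-e_J}-\log\mathbb E_Je^{-\zeta_J'-e_J'} .$$
We have $x-(1-\alpha\lambda)y=-v+\alpha\lambda(x+y)$, and therefore
$$|\zeta_J+\zeta_J'|\le\frac\kappa2\Big(\beta|v||y-x|+\alpha\lambda L|x+y|\Big)\le Z .$$
Also $0\le e_J,e_J'\le Z$, and smoothness gives $|\kappa(\widehat R(y)-\widehat R(x))-2\bar\zeta|\le Z$. Hence
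$$\omega=\log\mathbb E_Je^{-(\zeta_J-\bar\zeta)}-\log\mathbb E_Je^{\zeta_J-\bar\zeta}+O(Z).$$
Each logarithm lies between $0$ and $\mathbb E_J\big[(\zeta_J-\bar\zeta)^2e^{|\zeta_J-\bar\zeta|}\big]$. By Minkowski's inequality, Cauchy–Schwarz and (11), the $L^{2q}$ norm of this quantity is $O(qu^2)$. Thus
$$\|\omega\|_{2q}\lesssim qD.\tag{12}$$

**3) Derivative of the kernel.** We have $\partial_\theta g_J=\mathbf 1\{i\in J\}\nabla V/k$ and $\mathbb P(i\in J)=k/m$. Differentiating (10) gives
$$\partial_\theta\log Q_\theta(x,y)=\frac1m\,\mathbb E_J\big[\gamma_J\sigma_J\mid i\in J\big],$$
where
$$\gamma_J=\frac{e^{-\zeta_J-e_J}}{\mathbb E_{J'}e^{-\zeta_{J'}-e_{J'}}},\qquad\sigma_J=-\frac\kappa2\big\langle v+\alpha g_J(x),\nabla V(x)\big\rangle .$$

By (11), the numerator and the denominator of $\gamma_J$ are each $1+O(u\sqrt q)$ in $L^{8q}$. By Jensen's inequality, the reciprocal of the denominator is at most $e^{\bar\zeta+u^2}$. Hence $\|\gamma_J-1\|_{4q}\lesssim u\sqrt q$.

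The argument for (11) also gives $\|\sigma_J\|_{4q}\lesssim u\sqrt q$. By smoothness of $V$,
$$\sigma_J=\frac\kappa2\big(V(x)-V(y)\big)+O(Z).$$
Combining these estimates,
$$\partial_\theta\log Q_\theta(x,y)=\frac\kappa{2m}\big(V(x)-V(y)\big)+r(x,y),\qquad\|r\|_{2q}\lesssim\frac{qD}m.\tag{13}$$
The left-hand side integrates to zero against $Q_\theta(x,\cdot)$. So (A1) holds with
$$a(x,y)=-\frac\kappa{2m}\big(V(x)+V(y)\big),\qquad b(x)=\frac\kappa mV(x),\qquad\Delta=\frac\kappa m .$$

**4) Conclusion.** By (9), (12), (13) and $\kappa\ge1$,
$$\|\Delta^2W+U\|_q\lesssim\frac{\kappa^2}{m^2}\Big(1+\kappa\|\widehat R_S(w_1)\|_q+Tq^2D^2\Big).$$
Theorem 1 now gives (1). For the on-average bound, take $q=1$ and use Proposition 1, Jensen's inequality and $\mathbb E\widehat R_S(w_1)=R_1$. ∎

**Proof of Theorem 3.** The case $t=0$ is trivial. For $t>0$, apply Theorem 2 with $k=m$ and $T=\lceil2t/\alpha\rceil$, and let $\alpha\to0$. Then $D\sqrt T\to0$, and the initial laws converge to $\mathcal N(0,I/(\kappa\lambda))$.

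The updates form the Euler scheme of a diffusion with globally Lipschitz drift, so they converge to that diffusion uniformly on bounded time intervals, in probability. The number of updates multiplied by $\alpha$ tends to $t$ in probability. The outputs therefore converge in law to the diffusion at time $t$.

This proves the inequality of Definition 1 for continuous $\varphi$. It extends to measurable $\varphi$ by approximation in $L^1$ of the sum of the two output laws. The remaining claims follow from Proposition 1. ∎

**Proof of Proposition 2.** Let $\widehat R_0,\widehat R_1$ be the empirical risks of two neighbors. For $j\in\{0,1\}$, put
$$c_j(x,y)=\min\big\{e^{-\kappa\widehat R_j(x)},e^{-\kappa\widehat R_j(y)}\big\}.$$
The acceptance probabilities are $A_j(x,y)=c_j(x,y)e^{\kappa\widehat R_j(x)}$.

Let $Q_\theta$ accept a proposal with probability $A_0^{1-\theta}A_1^\theta$. This kernel is reversible with respect to
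$$\pi\propto e^{-\kappa((1-\theta)\widehat R_0+\theta\widehat R_1)}\mu,$$
so $\omega=0$. Condition (A1) holds with
$$a=\log(c_1/c_0),\qquad b=\kappa(\widehat R_1-\widehat R_0),\qquad r=0,\qquad\Delta=\kappa/m .$$
As before, we may assume $\kappa\le m$, and then (9) holds. Apply Theorem 1. ∎

### A.4 Tightness

We use the following classical homogenization theorem (Bensoussan et al., 1978, Chapter 3; see Pavliotis and Stuart, 2007, for the formula). Let $\Phi:\mathbb R\to\mathbb R$ be smooth with Lipschitz derivative, let $A\in\mathbb R$, and put
$$\Phi_\eta(x)=\Phi(x)+A\cos(x/\eta),\qquad I_0(A)=\frac1{2\pi}\int_0^{2\pi}e^{A\cos s}\,ds .$$
Let $X^\eta$ and $Z$ have the same fixed initial law and solve
$$dX^\eta=-\Phi_\eta'(X^\eta)\,dt+\sqrt2\,dB,\qquad dZ=-\Phi'(Z)\,dt+\sqrt2\,dB .$$
Then $X^\eta_t$ converges in law to $Z_{t/I_0(A)^2}$ as $\eta\to0$.

In the construction below, the data set the amplitude of a fine ripple, and hence the speed at which the process slides down a slope.

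**Proof of Theorem 4.** In the variable $x=\sqrt{\kappa\lambda}\,w$, with time rescaled by $\lambda$, Langevin dynamics becomes
$$dX=-\big(X+\kappa\widehat R_S'(X)\big)dt+\sqrt2\,dB,\qquad X_0\sim\mathcal N(0,1).$$

**1) The loss.** Put
$$v=\sqrt\kappa/8,\qquad x_0=v(1-e^{-1}),\qquad g(x)=\tanh(x-x_0).$$
Choose a smooth function $\psi$ with bounded derivatives, with $|\psi|\le3v$, and with $\psi(x)=x$ on $[-2v,2v]$. Define
$$f(x,z)=\frac12+\frac{\cos(x/\eta)-v\psi(x)}\kappa+zf_1(x),\qquad f_1(x)=\frac{\cos(x/\eta)+4g(x)}{32}.$$
For $\kappa\ge4$ this loss takes values in $[0,1]$.

Let $\bar z$ be the sample mean and $y=\kappa\bar z/32$. Up to a constant, the potential $x^2/2+\kappa\widehat R_S(x)$ equals $\Phi_\eta$ with
$$\Phi(x)=x^2/2-v\psi(x)+4yg(x),\qquad A=1+y .$$
Take $t=I_0(1)^2$. As $\eta\to0$, $X_t$ converges in law to $Z_{s(y)}$, where
$$s(y)=\big(I_0(1)/I_0(1+y)\big)^2 .$$
We have $s(0)=1$. On $|y|\le1/2$ we also have $s(y)\le2$ and $s'(y)\le-c$.

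**2) The position reveals the sample mean.** Let $O$ be the stationary Ornstein–Uhlenbeck process with the same initial point and Brownian motion as $Z$. Choose a universal $C_1$ such that $\sup_{s\le2}|O_s|\le C_1$ with probability at least $0.99$.

For $|y|\le1/2$, and until $Z$ leaves $[-2v,2v]$, variation of constants gives
$$\big|Z_s-v(1-e^{-s})-O_s\big|\le4|y|\le2 .$$
If $\kappa_0$ is large enough, then on the event above $Z$ does not leave this interval before time $2$. On that event,
$$\big|Z_{s(y)}-x_0-v(e^{-1}-e^{-s(y)})\big|\le C_1+2 .$$
So there is a universal $C_2\ge1$ with the following property. Whenever $C_2/v\le|y|\le1/2$, we have $-\operatorname{sign}(y)(Z_{s(y)}-x_0)\ge3$ with probability at least $0.99$. It follows that $-\operatorname{sign}(y)\,\mathbb Eg(Z_{s(y)})\ge0.97$.

The mean $\bar z$ takes only $m+1$ values. We can therefore fix $\eta$ so small that $-\operatorname{sign}(y)\,\mathbb Eg(X_t)\ge0.95$ for every attainable $y$ in this range.

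Let $h(\bar z)=\mathbb E[f_1(X_t)\mid S]$ and $u_0=256C_2\kappa^{-3/2}$. Then $|h|\le5/32$, and
$$-\operatorname{sign}(\bar z)\,h(\bar z)\ge\frac{2.8}{32}\qquad\text{whenever }u_0\le|\bar z|\le\frac{16}\kappa.\tag{14}$$
Increase $\kappa_0$ so that $3u_0\le16/\kappa\le1/2$.

**3) Uniform stability.** The values of $\bar z$ form a symmetric grid with spacing $2/m\le2/\kappa$. Choose a grid value $z_+\in[u_0,u_0+2/m]$. By (14),
$$h(-z_+)-h(z_+)\ge5.6/32 .$$
A sample with mean $-z_+$ becomes one with mean $z_+$ after $mz_+\le mu_0+2$ replacements. Under $\epsilon$-uniform stability, each replacement changes $h$ by at most $\epsilon$, because $f_1=(f(\cdot,1)-f(\cdot,-1))/2$. Therefore
$$\epsilon\ge\frac{5.6}{32(mu_0+2)}\ge c\min\{1,\kappa^{3/2}/m\}.$$

**4) Generalization error.** Let the examples be independent signs with mean $u$, and put $G(u)=\mathbb E_uh(\bar z)$. Differentiating the product likelihood gives
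$$\mathbb E_u\big[R(A_S)-\widehat R_S(A_S)\big]=\mathbb E_u\big[(u-\bar z)h(\bar z)\big]=-\frac{1-u^2}m\,G'(u).\tag{15}$$
If $m\ge\kappa^3$, Chebyshev's inequality gives $\mathbb P_u(|\bar z-u|>u_0)\le1/(mu_0^2)\le0.1$. By (14), $G(2u_0)\le-1/16$ and $G(-2u_0)\ge1/16$.

The mean value theorem yields some $u$ with $|u|\le2u_0$ and $-G'(u)\ge1/(32u_0)$. For this $u$, the right-hand side of (15) is at least $c\kappa^{3/2}/m$. ∎
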